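# Optimal equalized odds under unknown corruption of group information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair classifiers often have to be trained on records whose protected attribute is wrong at unknown rates. For the case that the true attribute is available at test time, Awasthi, Kleindessner and Morgenstern (2020) gave conditions under which equalized odds postprocessing does not increase bias. We show that unlabeled test points make it possible to undo the corruption. Our learner knows nothing about the noise rates and never sees a label together with a true attribute. It has arbitrarily small bias for any number of groups, any noise level and any sample size. Under a linear independence condition, it also attains the error of the best fair classifier, with optimal dependence of both sample sizes on the noise level, the VC dimension and the accuracy. When the condition fails, no exactly fair learner beats a constant classifier. We also prove consistency for two broad classes of feature-dependent noise.

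## 1 INTRODUCTION

Group fairness criteria such as equalized odds (EO; Hardt et al., 2016) concern the joint behavior of a prediction, a label and a protected attribute. In many applications, the label and the true attribute are never recorded for the same person. Historical records contain outcomes, but their attributes were imputed, crowdsourced or randomized. Current applicants can state their attribute, but their outcomes lie in the future.

Awasthi et al. (2020) analyzed EO postprocessing in this situation, for two groups and infinite data. They proved that it does not increase the bias of a given classifier if the noise is moderate and conditionally independent of that classifier. In general, part of the bias remains. They left the method unchanged because a correction appeared to require information about the noise. Later corrections do use such information, or substitutes for it such as anchor points or several independent proxies (see Section 4). We ask whether one can do without all of these and still perform as well as with clean data.

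Our main contribution is a positive answer. The only additional resource is a batch of the unlabeled points that are to be classified. For illustration, suppose that there are two groups and that every training attribute is flipped with an unknown probability $\gamma\in[0,1]$. Whatever $\gamma$ and the sample sizes are, our classifier has bias at most $\varepsilon$ with high probability. Averaged over the training data, it satisfies EO exactly. If the features have linearly independent distributions in the four label–group cells, then on the order of
$$\frac{d}{(1-2\gamma)^2\varepsilon^2}\ \text{ training records}\qquad\text{and}\qquad \frac1{\varepsilon^2}\ \text{ unlabeled test points}$$
suffice to come within $\varepsilon$ of the best fair error. Here $d$ is the VC dimension of a hypothesis class rich enough to detect the independence. Both orders are optimal. We also show that linear independence is necessary for an exactly fair learner to be of any use.

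The noise does not have to be independent of the features. Our finite-sample results let it vary across known strata, such as the predictions of a given classifier. We further show that the clean distribution can be recovered if the noise depends arbitrarily on all features but one, or takes a bounded number of values on arbitrary unknown regions.

## 2 EQUALIZED ODDS

Let $X\in\mathcal X$ be a data point, $Y\in\{-1,+1\}$ its label and $A\in[k]$ its protected attribute, where $k\ge2$. The point $X$ may be a feature vector or just a score. We assume $\Pr[Y=y,A=a]>0$ throughout.

A classifier is a tuple $h=(h_1,\dots,h_k)$ of functions $h_a:\mathcal X\to[-1,1]$. It predicts $\widehat Y=+1$ with probability $(1+h_A(X))/2$. Writing $\rho_{y,a}(h)=\mathbb E[h_a(X)\mid Y=y,A=a]$, we set
$$\operatorname{Bias}(h)=\tfrac12\max_{y,a,a'}|\rho_{y,a}(h)-\rho_{y,a'}(h)|,\qquad \operatorname{Error}(h)=\tfrac12-\tfrac12\mathbb E[Yh_A(X)].$$
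The bias is the largest gap in true or false positive rates, and $h$ satisfies EO if its bias is zero.

Let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension $d$ that contains the constant $1$ and is closed under negation. We take it to be countable to avoid measurability questions. With $\mathcal G$ denoting its convex hull, our benchmark is
$$\mathrm{OPT}=\inf\{\operatorname{Error}(h):h\in\mathcal G^k,\ \operatorname{Bias}(h)=0\}.$$
If $\mathcal H$ consists of thresholds of a score, this is the error of the postprocessing of Hardt et al. with unlimited clean data.

## 3 LEARNING UNDER UNKNOWN PERTURBATION OF THE ATTRIBUTE

We introduce the noise model and the learner, and then analyze bias and error. All proofs are in Appendix A.2.

### 3.1 Noise Model

Let $A_{\mathrm c}\in[k]$ be the corrupted attribute. A learner receives two independent i.i.d. samples: $n$ *training records* $(X,Y,A_{\mathrm c})$ and $m$ *test points* $(X,A)$. As in Awasthi et al. (2020), its classifier is evaluated with the true attribute.

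**Assumption I.** There is a known function $W=w(X)\in[s]$ such that $A_{\mathrm c}$ and $X$ are conditionally independent given $(W,Y,A)$. Each of the $K=2ks$ *cells* $\{W=w,Y=y,A=a\}$ has positive probability.

For $s=1$, $k=2$ and $X$ equal to a given binary prediction $\widetilde Y$, this is Assumption I(a) of Awasthi et al. Choosing $W=\widetilde Y$ allows the noise to depend on that prediction in any way, as it does in their counterexample. We place no bound on the noise rates.

For a bounded function $g$, define $Mg,Ng\in\mathbb R^K$ by
$$(Mg)_{w,y,a}=\mathbb E[g(X)\mathbb 1\{W=w,Y=y,A=a\}],\qquad (Ng)_{w,y,b}=\mathbb E[g(X)\mathbb 1\{W=w,Y=y,A_{\mathrm c}=b\}].$$
Let $T$ be the block-diagonal matrix whose block $(w,y)$ has entries $\Pr[A_{\mathrm c}=b\mid W=w,Y=y,A=a]$, in row $b$ and column $a$. Let $\Pi_y$ set to zero all coordinates whose label is not $y$. Assumption I gives
$$N=TM,\qquad T\Pi_y=\Pi_yT.\tag{1}$$

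We call a distribution *nondegenerate* if the $K$ measures $\Pr[X\in\cdot\,,W=w,Y=y,A_{\mathrm c}=b]$ are linearly independent. This is a property of the training distribution alone. It holds exactly when $T$ is invertible and $M$ maps onto $\mathbb R^K$.

### 3.2 The Learner

The learner has parameters $\varepsilon,\delta,\kappa\in(0,1)$. Put $\beta=\kappa/(4K)$. We consider triples $v=(h,c,q)$ of a classifier, two numbers $c_{-1},c_{+1}$ and $2k$ auxiliary functions $q_{y,a}$. For all $y$ and $a$ we impose
$$Nq_{y,a}-\beta\,\Pi_yN(h_a-c_y)=0,\tag{2}$$
$$\mathbb E[q_{y,a}(X)\mathbb 1\{A=a\}]=0.\tag{3}$$
These are $r=2k(K+1)$ linear equations, which we write as $L_jv=0$ for $j\in[r]$. Each has the form $L_jv=\mathbb E[\ell_j(v)]$, where $\ell_j(v)$ is computed from one training record in (2) and from one test point in (3). The noise does not appear in them, yet they certify fairness for the true attribute.

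**Lemma 1 (Certificate).** *Let Assumption I hold. If $T$ is invertible, every bounded solution of (2) and (3) satisfies $\rho_{y,a}(h)=c_y$ for all $y,a$. If $T$ is singular, the functionals $L_1,\dots,L_r$ are linearly dependent.*

The learner splits each sample into $r+1$ batches of equal size, numbered $0,\dots,r$, and discards any remainder. If a batch has fewer than two elements, it returns $h=0$. A tilde on $N$, $L$ or $U$ denotes the empirical version on the batches numbered $0$.

1. Choose $\phi_1,\dots,\phi_K\in\mathcal G$ maximizing $|\det(\widetilde N\phi_1,\dots,\widetilde N\phi_K)|$. Set
$$\mathcal Q=\Big\{\tfrac1K\textstyle\sum_i t_i\phi_i:|t_i|\le1\Big\}\subseteq\mathcal G,\qquad \mathcal V=\mathcal G^k\times[-1,1]^2\times\mathcal Q^{2k}.$$

2. Let $U(v)=\mathbb E[Yc_Y]$. Choose $v_0\in\mathcal V$ maximizing $\widetilde U$ subject to $\widetilde Lv_0=0$. For $j\in[r]$, choose $v_j\in\mathcal V$ maximizing $\sigma_j=\widetilde L_jv_j$ subject to $\widetilde L_iv_j=0$ for $i\ne j$.

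3. For $j\in[r]$, take batch $j$ of the sample that equation $j$ refers to, and let $n_j$ be its size. Evaluate $(\ell_j(v_0),\dots,\ell_j(v_r))$ on its elements to obtain vectors $Z_1,\dots,Z_{n_j}$. With $\bar Z_{-i}$ the average of all of them except $Z_i$, compute
$$\hat\theta_j=\frac1{(1+\zeta)n_j}\sum_{i}\frac{Z_i}{\max\{\tau_j,\|\bar Z_{-i}\|_1\}},$$
where $\zeta=\frac{\varepsilon}{4r}$, $\ \tau_j=\frac{2(r+1)}{\zeta}\sqrt{2\Lambda/n_j}$ and $\Lambda=\log\frac{4r(r+1)}\delta$.

4. Return the classifier $\hat h$ contained in $\hat v=D(\hat\theta_1,\dots,\hat\theta_r)$. Here $D(t_1,\dots,t_r)$ is the formal determinant with first row $(v_0,\dots,v_r)$ and further rows $t_1,\dots,t_r\in\mathbb R^{r+1}$, expanded along the first row.

The maxima exist because the empirical quantities range over polytopes. Lemmas 2 and 3 below show that always $\hat h\in\mathcal G^k$.

### 3.3 Bias of the Learned Predictor

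**Theorem 1 (Bias under arbitrary noise rates).** *Let Assumption I hold. For all $n$, $m$ and all parameter values, $\operatorname{Bias}(\hat h)\le\varepsilon$ with probability at least $1-\delta$. Moreover, with the probability taken over the samples and a fresh point,*
$$\Pr[\widehat Y=1\mid Y=y,A=a]=\Pr[\widehat Y=1\mid Y=y,A=a']\quad\text{for all }y,a,a'.\tag{4}$$

The theorem covers corrupted attributes that are pure noise, that swap groups, or that merge some groups and keep others apart. A practitioner therefore need not judge how accurate her proxy is. A weak proxy can cost accuracy, but it cannot invalidate the fairness guarantee.

### 3.4 Error of the Learned Predictor

For the error we use a quantitative form of nondegeneracy.

**Assumptions II.**

(a) $T$ is invertible and $\|T^{-1}\|_{\infty\to\infty}\le1/\lambda$.

(b) $M\mathcal G\supseteq[-\kappa,\kappa]^K$.

Part (a) concerns only the noise, and $\lambda\le 1$ is not known to the learner. For symmetric flips between two groups one can take $\lambda=|1-2\gamma|$. Part (b) concerns only the clean distribution. It allows all cells to have the same support and bounded density ratios. A distribution is nondegenerate exactly when Assumptions II hold for some $\lambda,\kappa>0$ and some finite class $\mathcal H$, and they then hold for every larger class.

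**Theorem 2 (Error of $\hat h$ vs. the clean optimum).** *There is a constant $C_K$, polynomial in $K$, with the following property. Let Assumptions I and II hold, with $\kappa$ the learner's parameter, and let*
$$n\ge C_K\frac{d+\log(2/\delta)}{\lambda^2\kappa^4\varepsilon^2},\qquad m\ge C_K\frac{\log(2/\delta)}{\kappa^4\varepsilon^2}.$$
*Then, with probability at least $1-\delta$,*
$$\operatorname{Bias}(\hat h)\le\varepsilon\quad\text{and}\quad\operatorname{Error}(\hat h)\le\mathrm{OPT}+\varepsilon.\tag{5}$$
*This remains true if the two samples come from distributions within total variation distance $\lambda\kappa^2\varepsilon/C_K$ of the assumed ones.*

The number of test points depends neither on the noise level nor on $d$.

Nondegeneracy cannot be dropped. Call a learner *exactly fair* if it satisfies (4) under every distribution obeying Assumption I. Let $E_0=\min_y\Pr[Y=y]$ be the error of the best constant classifier.

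**Theorem 3 (Nondegeneracy is necessary).** *Consider distributions obeying Assumption I, and arbitrary $n$ and $m$.*

*(a) Under every degenerate distribution, every exactly fair learner has expected error at least $E_0$.*

*(b) For every $P$ in a subset of the degenerate distributions that is dense in total variation, there is a constant $C_P$, independent of $n$ and $m$, such that the following holds. A learner whose expected bias is at most $\varepsilon$ under all distributions has expected error at least $E_0-C_P\varepsilon$ under $P$.*

For finite $\mathcal X$, this determines completely what exact fairness permits. Take $\mathcal H$ to be all $\pm1$-valued functions and let $\varepsilon,\delta,\kappa$ tend to zero slowly. Our learner is then exactly fair at every sample size and approaches the clean optimum under every nondegenerate distribution. Under every other distribution, all exactly fair learners are useless.

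For $s=1$, almost every distribution is nondegenerate if $|\mathcal X|\ge2k$, and none is otherwise. So the guarantee of Awasthi et al. for a binary $\widetilde Y$ cannot be improved to zero bias without losing all predictive power. For two groups and a score with four levels, it typically can.

**Theorem 4 (Both sample sizes are necessary).** *There is a constant $c>0$ with the following property. Let $k=2$, $s=1$, $\kappa=1/300$, $\lambda\le1/2$ and $\varepsilon\le1/256$. Let $\mathcal H$ be all $\pm1$-valued functions on $d\ge6$ points. A learner that achieves (5) with probability at least $3/4$ whenever Assumptions I and II hold needs*
$$n\ge c\,\frac{d}{\lambda^2\varepsilon^2}\qquad\text{and}\qquad m\ge\frac c{\varepsilon^2}.$$
*Each bound holds however large the other sample is. The first holds even if $T$ is known.*

Thus, for fixed $K$ and $\kappa$, not knowing the noise costs at most a constant factor in training records. We do not claim that the dependence on $K$ or $\kappa$ is optimal.

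### 3.5 Noise without Known Strata

We now drop Assumption I and let $\mathcal X$ be a Euclidean space. Let $T_y(x)$ be the matrix with entries $\Pr[A_{\mathrm c}=b\mid X=x,Y=y,A=a]$. Define vectors in $\mathbb R^{2k}$ by
$$\eta(x)=\big(\Pr[Y=y,A=a\mid X=x]\big)_{y,a},\qquad p(x)=\big(\Pr[Y=y,A_{\mathrm c}=b\mid X=x]\big)_{y,b}.$$

Some restriction on $T_y(x)$ is needed. Otherwise $A_{\mathrm c}$ could have been generated from $(X,Y)$ alone, and every coupling of $Y$ and $A$ given $X$ would fit the data.

**Assumption III.** One of the following holds, and the learner knows which.

(a) The matrices $T_{\pm1}(X)$ are arbitrary measurable functions of a known subvector $W$ of $X$, and $\mathbb E[p(X)p(X)^\top\mid W]$ is almost surely invertible.

(b) The pair $(T_{-1}(x),T_{+1}(x))$ takes at most $s$ values, where only $s$ is known, and $\Pr[\langle z,p(X)\rangle=0]=0$ for all $z\ne0$.

In (a), $W$ may contain every feature except one, say $X_1$. The rank condition then says that the noise matrices are invertible and that the $2k$ measures $\Pr[X_1\in\cdot\,,Y=y,A=a\mid W]$ are linearly independent.

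In (b), the regions of constant noise are unknown and can be any measurable sets. The condition on $p$ holds, for example, if the noise matrices are invertible and the laws of $X$ given $(Y,A)$ are distinct nonsingular Gaussians. Indeed, a nontrivial combination of their densities is a nonzero analytic function.

**Theorem 5 (Recovery under feature-dependent noise).** *Under Assumption III, there is a learner producing an estimate $\hat\eta$ and a classifier $\hat h$ such that, as $n,m\to\infty$,*
$$\mathbb E\|\hat\eta(X)-\eta(X)\|_1\to0,\qquad\operatorname{Bias}(\hat h)=o_P(1),\qquad\operatorname{Error}(\hat h)\le\mathrm{OPT}^*+o_P(1).$$
*Here $\mathrm{OPT}^*$ is the optimal error among all measurable classifiers satisfying EO.*

Since $\eta$ is recovered, other criteria, such as predictive parity, can be audited as well.

### 3.6 Intuition behind the Results

Take $s=1$, and let $V_y$ be the span of the $k$ measures $\Pr[X\in\cdot\,,Y=y,A=a]$. Invertible noise changes the basis of $V_y$ but not the space. Hence the training records reveal $V_{-1}$ and $V_{+1}$. The test points reveal
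$$\Pr[X\in\cdot\,,A=a]=\Pr[X\in\cdot\,,Y=-1,A=a]+\Pr[X\in\cdot\,,Y=+1,A=a].$$
If the two spaces meet only in zero, this decomposition is unique, and the clean distribution is determined. In the certificate, $q_{y,a}(X)/\beta$ is a substitute for $(h_a(X)-c_y)\mathbb 1\{Y=y\}$. It has the same mean in every true group and needs no label.

Solving the empirical equations is not enough for Theorem 1, because their errors are amplified by the unknown factor $1/\lambda$. The determinant addresses this. It stays close to $v_0$ when the data are informative, and it shrinks toward a coin toss when they are not.

## 4 RELATED WORK

**Equalized Odds.** The criterion and its postprocessing are due to Hardt et al. (2016). Fitting on one batch and correcting on another follows Woodworth et al. (2017). With clean attributes, Hou and Zhang (2024) give distribution-free bounds on bias. Chzhen and Schreuder (2022) obtain demographic parity that is exact on average over the sample, in the sense of (4).

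**Fairness with Corrupted or Missing Attributes.** Our setting is that of Awasthi et al. (2020). Lamy et al. (2019) and Mozannar et al. (2020) show that, for classifiers ignoring the attribute, exact EO is unaffected by informative feature-independent noise. Their quantitative guarantees use the noise rates, as do those of Celis et al. (2021). The rates can be estimated under anchor-type conditions (Scott et al., 2013), from records containing both $Y$ and $A$ (Awasthi et al., 2021), or from three conditionally independent proxies (Zhu et al., 2023). Wang et al. (2020) optimize against a given set of possible corruptions.

Kallus et al. (2022) show that samples of $(X,Y)$ and $(X,A)$ generally identify disparities only partially. Our results show that adding one proxy of unknown quality can restore identification. Asiaee and Aryan (2026) also use unlabeled pairs $(X,A)$, in order to adapt to prior shift from clean training data. We know of no earlier method that reaches the attribute-aware optimum without noise rates, anchors, linked records or further proxies.

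**Techniques.** Our identification argument is a two-sample instrumental variable argument (Angrist and Krueger, 1992). It is related to work on mismeasured regressors (Hu, 2008; Hu and Ridder, 2012) and on label shift (Lipton et al., 2018). The $q_{y,a}$ are analogous to the bridge functions of Miao et al. (2018). Step 1 computes a barycentric spanner (Awerbuch and Kleinberg, 2008). Determinants are used to obtain exact expectations by Dereziński and Mahoney (2019) and Kong (2020), and Dughmi et al. (2017) turn sample access into exact constraints in mechanism design. The proof under Assumption III(b) is a form of subspace clustering (Vidal et al., 2005).

## 5 DISCUSSION

We showed that access to the true attribute at test time can be used to repair the training data. Within the model of Assumption I, fairness can be guaranteed at every noise level. Optimal accuracy can be attained as well under nondegeneracy, and this condition is necessary for exactly fair learners.

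Several questions remain. Our results are statistical: we have not run experiments, and we make no claim of computational efficiency for general $\mathcal H$. The parameter $\kappa$ is small when a group is rare or the features barely distinguish the cells, so the optimal dependence on it matters in practice. Finally, Theorem 5 is asymptotic. It would be useful to know which restrictions on continuously varying noise allow a finite-sample guarantee.

## A APPENDIX

### A.1 List of Symbols Used in the Proofs

| Symbol | Meaning |
|---|---|
| $B$ | the cube $[-1,1]^K$ |
| $\Sigma_az$ | sum of the $2s$ coordinates of $z\in\mathbb R^K$ with group $a$, so that $\Sigma_aMg=\mathbb E[g(X)\mathbb 1\{A=a\}]$ |
| $e_0,\dots,e_r$ | unit vectors of $\mathbb R^{r+1}$ |
| $\theta_j$ | the vector $(L_jv_0,\dots,L_jv_r)$ |
| $\bar Z^{(j)}$ | average of the vectors $Z_i$ for equation $j$ |
| $R_j(z)$ | $z/\max\{\tau_j,\Vert z\Vert_1\}$ |
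| $v^*=(h^*,c^*,q^*)$ | $D(R_1(\theta_1),\dots,R_r(\theta_r))$ |

The set $\mathcal V$ is convex and symmetric. On it, $|\ell_j|\le1+2\beta\le2$ and $|U|\le1$.

### A.2 Proofs

Besides the inequalities of Hoeffding and Pinsker, we use two standard facts.

**(F1)** Consider a suitably measurable class of $[-1,1]$-valued functions of VC-subgraph dimension $d$. With probability at least $1-\delta$, all empirical means on $n$ i.i.d. points are within $C\sqrt{(d+\log(1/\delta))/n}$ of their expectations, for a universal $C$ (van der Vaart and Wellner, 1996). The bound passes to the convex hull. Semialgebraic families have finite VC-subgraph dimension (Goldberg and Jerrum, 1995).

**(F2)** Histogram regression on cubes in a Euclidean space is $L^2$-consistent for every distribution with bounded response, if the side length tends to zero and the sample size times the cube volume tends to infinity (Györfi et al., 2002, Theorem 4.2). The estimate is zero on empty cubes.

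**Proof of Lemma 1:**

By (1), the left side of (2) equals $T\big(Mq_{y,a}-\beta\Pi_yM(h_a-c_y)\big)$. If $T$ is singular, a left null vector of $T$ gives a linear relation among the $L_j$. If $T$ is invertible, (2) says that $Mq_{y,a}=\beta\Pi_yM(h_a-c_y)$. Applying $\Sigma_a$ gives
$$\mathbb E[q_{y,a}(X)\mathbb 1\{A=a\}]=\beta\Pr[Y=y,A=a]\,(\rho_{y,a}(h)-c_y).\tag{6}$$
The claim follows from (3). $\square$

We need two further lemmas.

**Lemma 2.** *The map $D$ is multilinear, and $D(e_1,\dots,e_r)=v_0$. Moreover:*

*(i) If all $t_j$ and $t_j'$ have $\ell_1$-norm at most $1$, then $D(t)\in\mathcal V$ and $D(t)-D(t')\in\big(\sum_j\|t_j-t'_j\|_1\big)\mathcal V$.*

*(ii) Under Assumption I, every scalar multiple $(h,c,q)$ of $D(\theta_1,\dots,\theta_r)$ satisfies $\rho_{y,a}(h)=c_y$ for all $y,a$.*

*Proof.* The first sentence is immediate. Each product $\prod_jt_{j,i_j}$ occurs at most once in the expansions of the $r+1$ cofactors. The absolute values of the cofactors therefore sum to at most $\prod_j\|t_j\|_1$, so $D(t)\in(\prod_j\|t_j\|_1)\mathcal V$. Replacing one row at a time gives (i).

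The number $L_jD(\theta_1,\dots,\theta_r)$ is a determinant with two equal rows, so it vanishes. For invertible $T$, (ii) now follows from Lemma 1. For singular $T$, Lemma 1 shows that the rows $\theta_j$ are dependent, so $D(\theta_1,\dots,\theta_r)=0$. $\square$

**Lemma 3.** *Condition on the batches numbered $0$. For every $j$:*

*(i) $\mathbb E\hat\theta_j$ is a scalar multiple of $\theta_j$.*

*(ii) $\|\hat\theta_j\|_1\le1$ and $\|\hat\theta_j-R_j(\bar Z^{(j)})\|_1\le2\zeta$, for all data.*

*(iii) $\|R_j(z)-R_j(z')\|_1\le2\|z-z'\|_1/\max\{\tau_j,\|z'\|_1\}$ for all $z,z'$.*

*Proof.* Part (i) holds because $Z_i$ has mean $\theta_j$ and is independent of $\bar Z_{-i}$.

For (ii), note that $\|Z_i\|_1\le2(r+1)$ and $\|\bar Z_{-i}-\bar Z^{(j)}\|_1\le4(r+1)/n_j$. The function $1/\max\{\tau_j,\|\cdot\|_1\}$ is $\tau_j^{-2}$-Lipschitz. Hence
$$\|(1+\zeta)\hat\theta_j-R_j(\bar Z^{(j)})\|_1\le\frac{8(r+1)^2}{n_j\tau_j^2}=\frac{\zeta^2}{\Lambda}\le\zeta.$$
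Both claims follow, since $\|R_j\|_1\le1$.

For (iii), let $u$ and $u'$ be the denominators of $R_j(z)$ and $R_j(z')$. Then
$$\frac zu-\frac{z'}{u'}=\frac{z-z'}{u'}+\frac zu\cdot\frac{u'-u}{u'},$$
and $|u-u'|\le\|z-z'\|_1$. $\square$

**Proof of Theorem 1:**

The output $h=0$ is fair, so assume that the batches have at least two elements. Condition on the batches numbered $0$. The $\hat\theta_j$ are then independent. By multilinearity and Lemma 3(i), $\mathbb E\hat v$ is a multiple of $D(\theta_1,\dots,\theta_r)$. By Lemma 2(ii), $\mathbb E\rho_{y,a}(\hat h)$ does not depend on $a$. Averaging over the conditioning gives (4).

Apply Hoeffding's inequality to the $r(r+1)$ coordinates of the vectors $\bar Z^{(j)}$. With probability at least $1-2r(r+1)e^{-\Lambda}\ge1-\delta$, we have $\|\bar Z^{(j)}-\theta_j\|_1\le\zeta\tau_j$ for all $j$. Lemma 3 then gives $\|\hat\theta_j-R_j(\theta_j)\|_1\le4\zeta$. By Lemma 2(i), $\hat v-v^*\in\varepsilon\mathcal V$, so $\|\hat h_a-h_a^*\|_\infty\le\varepsilon$ for all $a$. Since $h^*$ has zero bias by Lemma 2(ii), $\operatorname{Bias}(\hat h)\le\varepsilon$. $\square$

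**Proof of Theorem 2:**

Put $\alpha=\zeta/(8(r+1))$ and $\omega=\beta\kappa/K$. Let $\omega_j=\lambda\omega$ for the equations in (2), and $\omega_j=\omega$ for those in (3). For a large enough polynomial $C_K$, we have $\tau_j\le\omega_j/2$, and the following hold together with probability at least $1-\delta$:

- $\|(\widetilde N-N)g\|_\infty\le\alpha\lambda\omega/2$ for all $g\in\mathcal G$.
- On test batch $0$, the mean of each $\phi_i(X)\mathbb 1\{A=a\}$ is within $\alpha\omega$ of its expectation.
- $\|\bar Z^{(j)}-\theta_j\|_\infty\le\alpha\omega_j$ for all $j$.

The first item follows from (F1). The other two follow from Hoeffding's inequality, because the functions being averaged were chosen independently of the batch. This is why $m$ does not depend on $d$. Perturbing the sampling distributions as in the theorem shifts each expectation by at most $4\lambda\kappa^2\varepsilon/C_K$, which the same bounds absorb.

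The rest of the proof is deterministic. The first two items imply
$$|(\widetilde L_j-L_j)v|\le\alpha\omega_j\quad\text{and}\quad|\widetilde U(v)-U(v)|\le\alpha\qquad\text{for all }v\in\mathcal V.\tag{7}$$
We will use the following rule, which is proved by comparing support functions. For a compact convex set $C$ and a box $B'$,
$$B'\subseteq C+\tfrac12B'\quad\Longrightarrow\quad\tfrac12B'\subseteq C.\tag{8}$$

*The class $\mathcal Q$ is large enough.* Let $\widetilde M=T^{-1}\widetilde N$ and $\iota=\alpha\omega/2$. Then $\|(\widetilde M-M)g\|_\infty\le\iota$ on $\mathcal G$, and $(K+1)\iota\le\kappa/2$. By Assumption II(b) and (8), $\widetilde M\mathcal G$ has nonempty interior. So the maximal determinant in Step 1 is nonzero.

By Cramer's rule and maximality, every element of $\widetilde N\mathcal G$ is a combination of the $\widetilde N\phi_i$ with coefficients in $[-1,1]$. Hence
$$\kappa B\subseteq\widetilde M\mathcal G+\iota B\subseteq K\widetilde M\mathcal Q+\iota B\subseteq KM\mathcal Q+\tfrac\kappa2B.$$
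By (8),
$$M\mathcal Q\supseteq2\beta B.\tag{9}$$

*Every fair classifier has a certificate.* Let $h\in\mathcal G^k$ satisfy EO, and let $c_y$ be its common rates. By (9), there are $q_{y,a}\in\mathcal Q$ with $Mq_{y,a}=\beta\Pi_yM(h_a-c_y)$. Then (2) holds by (1), and (3) holds by (6). The resulting $v\in\mathcal V$ has $Lv=0$ and $U(v)=1-2\operatorname{Error}(h)$.

*The set $L\mathcal V$ contains the box $\mathcal B=\prod_j[-\omega_j,\omega_j]$.* Fix right-hand sides $f_{y,a}\in\lambda\omega B$ for (2) and $g_{y,a}\in[-\omega,\omega]$ for (3). Put $f'_{y,a}=T^{-1}f_{y,a}\in\omega B$ and $c=0$. Choose $h_a\in\mathcal G$ such that
$$(Mh_a)_{1,y,a}=(g_{y,a}-\Sigma_af'_{y,a})/\beta\quad\text{for }y=\pm1,$$
with all other coordinates zero. This is possible because these numbers have absolute value at most $(1+2s)\omega/\beta\le\kappa$.

The vector $\beta\Pi_yMh_a+f'_{y,a}$ lies in $2\beta B$. By (9), it equals $Mq_{y,a}$ for some $q_{y,a}\in\mathcal Q$. Applying $T$ and $\Sigma_a$ shows that the left sides of (2) and (3) equal $f_{y,a}$ and $g_{y,a}$.

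*Step 2 succeeds.* By the previous paragraph, (7) and (8), we have $\widetilde L\mathcal V\supseteq\frac12\mathcal B$. In particular, $\sigma_j\ge\omega_j/2\ge\tau_j$.

Let $v\in\mathcal V$ satisfy $Lv=0$. Then $\widetilde Lv\in\alpha\mathcal B$, so $\widetilde Lv=2\alpha\widetilde Lv'$ for some $v'\in\mathcal V$. The point $(v-2\alpha v')/(1+2\alpha)$ is feasible in the problem defining $v_0$, and its $U$-value is at least $U(v)-4\alpha$. By (7), $U(v_0)\ge U(v)-6\alpha$. Taking the supremum over certificates gives
$$U(v_0)\ge1-2\,\mathrm{OPT}-6\alpha.\tag{10}$$

*Steps 3 and 4 change little.* By (7), $\|\theta_j-\sigma_je_j\|_1\le(r+1)\alpha\omega_j$. By the third item above, $\|\bar Z^{(j)}-\sigma_je_j\|_1\le2(r+1)\alpha\omega_j$. Since $R_j(\sigma_je_j)=e_j$, Lemma 3 yields
$$\|R_j(\theta_j)-e_j\|_1\le\zeta,\qquad\|\hat\theta_j-e_j\|_1\le3\zeta.$$
By Lemma 2(i), $v^*-v_0\in r\zeta\mathcal V$ and $\hat v-v^*\in4r\zeta\mathcal V=\varepsilon\mathcal V$. By Lemma 2(ii), $h^*$ satisfies EO and has error $(1-U(v^*))/2$. Therefore $\operatorname{Bias}(\hat h)\le\varepsilon$, and (10) gives
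$$\operatorname{Error}(\hat h)\le\mathrm{OPT}+3\alpha+\tfrac12r\zeta+2r\zeta\le\mathrm{OPT}+\varepsilon.\qquad\square$$

**Proof of Theorem 3:**

Different strata have disjoint supports, so a degenerate distribution has a linear relation within one stratum. All modifications below take place in that stratum. Let $P_{y,a}$ be its conditional laws of $X$, let $\pi_{y,a}$ be its cell probabilities, and let $T_y$ be its noise blocks.

Call the distribution *regular* if both $T_y$ have positive entries and there are a signed measure $\mu$ of total mass $1$ and a vector $u\ne0$ with $\sum_au_a=0$ such that:

- $|\mu|$ is bounded by a constant multiple of every $P_{y,a}$;
- for each $y$, either $T_yu=0$ or $\mu\in\operatorname{span}\{P_{y,a}:a\in[k]\}$.

Regular distributions are degenerate, since either some $T_y$ is singular or the two spans share the nonzero element $\mu$.

*Regular distributions are dense among the degenerate ones.* Let $\bar P$ be the average of the $P_{y,a}$. With a small weight $\iota$, mix each $P_{y,a}$ with $\bar P$, and mix each $T_y$ with the matrix whose entries are all $1/k$. Null vectors of $T_y$ and linear relations among the $P_{y,a}$ have coefficient sum zero, so both are preserved. Afterwards $\iota\bar P\le P_{y,a}\le2k\bar P$.

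If some $T_y$ is singular, take $u$ in its kernel and $\mu=P_{-y,1}$.

Otherwise $\sum z_{y,a}P_{y,a}=0$ for some $z\ne0$. Choose $z'$ close to $z$ with $\sum z'_{y,a}=0$ and $\sum_az'_{1,a}\ne0$. The measure $\nu=\sum z'_{y,a}P_{y,a}$ has mass zero and satisfies $|\nu|\le2k\|z'-z\|_1\bar P$. Replace $P_{y,a}$ by $P_{y,a}-z'_{y,a}\nu/\|z'\|_2^2$. For $z'$ close enough to $z$, the new measures are probability measures that are at least $\iota\bar P/2$, are close to the old ones, and obey the relation $z'$. So $\mu=\sum_az'_{1,a}P_{1,a}/\sum_az'_{1,a}$ lies in both spans, and any nonzero $u$ with sum zero will do.

*An indistinguishable family.* Let $P$ be regular. For small $|t|$, define $P^t$ by replacing the measure $\pi_{y,a}P_{y,a}$ with $\pi_{y,a}P_{y,a}+tyu_a\mu$. This preserves the law of $(X,A)$.

If $T_yu=0$, keep $T_y$. Otherwise write $\mu=\sum_az_a\pi_{y,a}P_{y,a}$ for some $z\in\mathbb R^k$, and replace $T_y$ by $T_y(I+tyuz^\top)^{-1}$. This matrix is positive for small $|t|$, and its columns sum to one because $\sum_au_a=0$. In both cases, the law of $(X,Y,A_{\mathrm c})$ is preserved. Hence any learner has the same mean classifier $h=\mathbb E\hat h$ under all $P^t$.

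Let $p_{y,a}=P[Y=y,A=a]$ and $\mu_a=\int h_a\,d\mu$. The rates of $h$ under $P^t$ are
$$\rho^t_{y,a}=\mu_a+(\rho^0_{y,a}-\mu_a)\frac{p_{y,a}}{p_{y,a}+tyu_a}.$$
Choose $a,a'$ with $u_a>0>u_{a'}$. The two corresponding fractions have different poles. Together with the constant function, they are therefore linearly independent on any interval of values of $t$.

Suppose that $h$ has bias at most $\varepsilon$ under all $P^t$. Apply the equivalence of norms on this three-dimensional space to $t\mapsto\rho^t_{y,a}-\rho^t_{y,a'}$. This gives $|\rho^0_{y,a}-\mu_a|\le C\varepsilon$ for both $y$, with $C$ depending only on $P$. So all $2k$ rates under $P$ lie within $(2C+2)\varepsilon$ of $\rho^0_{1,a}$. Comparing $h$ with the constant classifier $\rho^0_{1,a}$ gives $\operatorname{Error}(h)\ge E_0-(C+1)\varepsilon$. Since the bias is convex and the error is affine in $h$, this proves (b).

For an exactly fair learner, the same argument applies with $\varepsilon=0$ and proves (a) for regular distributions. For fixed $n$ and $m$, both the expected error and $E_0$ are continuous in total variation. By density, (a) holds for all degenerate distributions. $\square$

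**Proof of Theorem 4:**

We denote the two groups by $\pm1$.

*Training records.* We use Assouad's method. Let $J=\lfloor(d-4)/2\rfloor$, $\Delta=32\varepsilon$ and $\xi\in\{\pm1\}^J$. The distribution is an equal mixture of two parts.

- In the first, $(Y,A)$ is uniform and $X$ is one of four special points, revealing $(Y,A)$.
- In the second, $X=(j,e)$ and $A$ are independent and uniform on $[J]\times\{\pm1\}$ and $\{\pm1\}$, and $\mathbb E[Y\mid X,A]=\Delta Ae\xi_j$.

The attribute is flipped with probability $(1-\lambda)/2$. The special points give Assumption II(b), even with $\kappa=1/8$.

The Bayes classifier has $\rho_{y,a}=y(1+\Delta)/2$, so it satisfies EO. With $\bar h_j=\frac14\sum_{a,e}ae\,h_a(j,e)\in[-1,1]$, every classifier satisfies
$$\operatorname{Error}(h)-\mathrm{OPT}\ge\frac\Delta{4J}\sum_j(1-\xi_j\bar h_j).$$
Thus (5) forces $\frac1J\sum_j\xi_j\bar h_j\ge\frac78$. For the learner's output, this average has expectation at least $\frac34\cdot\frac78-\frac14=\frac{13}{32}$.

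The test points have the same law for all $\xi$. In the second part of the mixture, $\mathbb E[Y\mid X,A_{\mathrm c}]=\lambda\Delta A_{\mathrm c}e\xi_j$. Flipping $\xi_j$ therefore changes the law of one record by a Kullback–Leibler divergence of at most $3\lambda^2\Delta^2/(2J)$. For uniform $\xi$, Pinsker's inequality gives $\mathbb E[\xi_j\bar h_j]\le\sqrt{3n\lambda^2\Delta^2/(4J)}$. Since $J\ge d/7$, the bound on $n$ follows.

*Test points.* Use four points $x\in\{\pm1\}^2$ and let $(Y,A)$ be uniform. For $t\in[\frac12,1]$, set
$$P_t[X=x\mid Y=y,A=a]=\tfrac14\Big(1+\tfrac12yx_1+\tfrac{ta}{16}(x_2+yx_1+yx_1x_2)\Big),$$
and flip the attribute with probability $(1-\lambda/t)/2$. Assumption II(a) holds, and the law of the training records does not depend on $t$.

For $g=g_0+g_1x_1+g_2x_2+g_3x_1x_2$, we have
$$4(Mg)_{y,a}=g_0+\tfrac y2g_1+\tfrac{ta}{16}g_2+\tfrac{tay}{16}(g_1+g_3).$$
Any target in $\kappa B$ is thus attained with $\sum_i|g_i|\le(4+8+128+136)\kappa<1$. This gives Assumption II(b).

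For a classifier $h$, let $f_a$ and $f'_a$ be the values of $\frac12(h_a(1,x_2)-h_a(-1,x_2))$ at $x_2=1$ and $x_2=-1$. Both lie in $[-1,1]$, and
$$S_a^t:=\tfrac12(\rho_{1,a}-\rho_{-1,a})=\tfrac14(f_a+f'_a)+\tfrac{ta}{16}f_a,\qquad\operatorname{Error}(h)=\tfrac12-\tfrac14(S^t_1+S^t_{-1}).$$
The classifier with $h_{-1}=x_1$ and $h_1=\frac{8-t}{8+t}x_1$ satisfies EO and shows that $\mathrm{OPT}\le9/32$.

Suppose that $h$ has bias at most $\varepsilon$ for both $t=1$ and $t=1-128\varepsilon$. Then $|S_1^t-S_{-1}^t|\le2\varepsilon$ for both values, and subtracting gives $|f_1+f_{-1}|\le\frac12$. Hence $S^t_1+S^t_{-1}\le\frac58+\frac18$, so $\operatorname{Error}(h)\ge10/32>\mathrm{OPT}+\varepsilon$.

No classifier therefore satisfies (5) for both values of $t$. The two laws of the learner's input must then have total variation distance at least $1/2$. Since $P_t[x\mid a]=\frac14(1+tax_2/16)$, their Kullback–Leibler divergence is at most $m(128\varepsilon)^2$. Pinsker's inequality gives the bound on $m$. $\square$

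**Proof of Theorem 5:**

Convergence in probability refers to the samples together with a fresh point $X$. Write $\eta_y,p_y\in\mathbb R^k$ for the blocks with label $y$, so that $p_y(x)=T_y(x)\eta_y(x)$.

In both cases of Assumption III, the $T_y(X)$ are almost surely invertible. Otherwise a left null vector would be orthogonal to $p(X)$, conditionally on $W$ in case (a) and with positive probability in case (b).

Let $\pi(x)=(\Pr[A=a\mid X=x])_a$, and let $\Omega(x)$ be the $k\times2k$ matrix with blocks $\Omega_y(x)=T_y(x)^{-1}$. Then
$$\pi=\Omega p,\qquad\eta_y=\Omega_yp_y.\tag{11}$$
Split the test points into three equal batches. Use (F2) to obtain bounded, $L^1$-consistent estimates $\hat p$ from the training records and $\hat\pi$ from the first batch. We use the second batch to construct $\hat\Omega$ with $\hat\Omega(X)\to\Omega(X)$ in probability.

*Case (a).* Let $G=\mathbb E[pp^\top\mid W]$ and $H=\mathbb E[\pi p^\top\mid W]$. By (11), $\Omega=HG^{-1}$. Let $\hat G$ and $\hat H$ be the histogram regressions of $\hat p\hat p^\top$ and $\hat\pi\hat p^\top$ on $W$.

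Histogram regression is linear in the response. Its expected $L^1$-norm is at most that of the response, as one sees cube by cube. Replacing $\hat p,\hat\pi$ by $p,\pi$ therefore changes the estimates by $o(1)$ in $L^1$. By (F2), $\hat G\to G$ and $\hat H\to H$. Set $\hat\Omega=\hat H\hat G^{-1}$, or zero where $\hat G$ is singular. It converges to $\Omega$ by continuity of inversion.

*Case (b).* Choose $s$ matrices $\Omega^1,\dots,\Omega^s$ minimizing, up to $o(1)$, the empirical mean of
$$\min\Big\{1,\ \min_{l}\|\Omega^l\hat p(X)-\hat\pi(X)\|_2\Big\}.$$
Let $\hat\Omega(x)$ be one that attains the inner minimum at $x$. As functions of $(\hat p,\hat\pi)$, these losses form a fixed semialgebraic family, so (F1) applies. The true values of $\Omega$ have expected loss $o(1)$, and hence so do the fitted matrices. With $\Gamma=\hat\Omega-\Omega$, it follows that
$$\Gamma(X)\hat p(X)\to0\quad\text{in probability.}\tag{12}$$

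Let $F(t)=\sup_{\|z\|_2=1}\Pr[|\langle z,p(X)\rangle|\le t]$. Then $F(t)\to0$ as $t\to0$. Otherwise a convergent subsequence of near-maximizers would give a hyperplane of positive probability.

Given the samples, $\Gamma$ takes at most $s^2$ values. Apply the definition of $F$ to a top right singular vector of each. Outside an event of probability at most $s^2F(t)$,
$$\|\Gamma(X)\hat p(X)\|_2\ge\|\Gamma(X)\|_{\mathrm{op}}\big(t-\|\hat p(X)-p(X)\|_2\big).$$
Since $t>0$ is arbitrary, (12) gives $\Gamma(X)\to0$ in probability.

*Conclusion in both cases.* Let $\hat\eta$ be the projection of $(\hat\Omega_y\hat p_y)_y$ onto the probability simplex. By (11), it converges to $\eta$ in probability, and by boundedness also in $L^1$.

Round $\hat\eta(X)$ to a point $S$ of a finite grid in the simplex whose mesh tends to zero and whose size is $o(m)$. Define a law $\hat P$ as follows: draw $S$ from its empirical distribution on the third batch, draw $X$ from its true conditional law given $S$, and draw $(Y,A)$ from the probability vector $S$. The total variation distance between $\hat P$ and the law of $(X,Y,A)$ tends to zero in probability. Rates and errors under the two laws therefore differ by $o_P(1)$, uniformly over all classifiers.

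Under $\hat P$, replacing $h_a(X)$ by $\mathbb E[h_a(X)\mid S]$ changes neither rates nor error. An optimal EO classifier $\hat h$ for $\hat P$ can thus be found among the functions of $(S,A)$, by a linear program with known coefficients. Its true bias is $o_P(1)$.

To bound its error, fix any $h$ satisfying EO under the true law, with rates $c_y$. If $c_1=c_{-1}$, the constant classifier $c_1$ has the same true error as $h$ and satisfies EO under $\hat P$. Otherwise, with probability tending to one, there are numbers $b_a=o_P(1)$ and $b'_a=1+o_P(1)$ such that $b_a+b'_ah_a$ has rates exactly $c_y$ under $\hat P$. Dividing all these functions by $\max_a(|b_a|+|b'_a|)$ gives a classifier that satisfies EO under $\hat P$ and is uniformly within $o_P(1)$ of $h$.

In either case, the optimality of $\hat h$ gives $\operatorname{Error}(\hat h)\le\operatorname{Error}(h)+o_P(1)$. Since $\operatorname{Error}(h)$ can be arbitrarily close to $\mathrm{OPT}^*$, the theorem follows. $\square$
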